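# On the number of steps that Broyden's method needs for quadratic convergence

Claude

*Autonomous unpublished manuscript*

*Sharp counts for mixed linear–nonlinear systems with arbitrary initial matrices*

**Abstract.** Let $F:\mathbb R^n\to\mathbb R^n$ have a regular root, a Lipschitz Jacobian near that root, and $n-d$ affine components. Mannel proved that Broyden's method is locally $2d$-step q-quadratically convergent if the initial matrix is exact in the affine rows. We determine the worst-case number of steps for every choice of these rows. It equals $2\kappa^*$, where $\kappa^*$ is the dimension of an explicit Krylov space. Every run that converges to the root has errors satisfying $e_{k+2\kappa^*}\le Ce_{k+1}e_k$. Conversely, for every choice of the rows there are $C^\infty$ examples in which $2\kappa^*-1$ steps give no exponent larger than one. It follows that exact rows are necessary and sufficient to guarantee $2d$ steps. The examples, whose nonlinear parts are flat at the root, also refute two conjectures of Mannel in the class $C^\infty$. Finally, we let the $n-d$ equations be nonlinear and evaluate their gradients exactly. The local count is then $2d+1$, which is again sharp.

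**Keywords.** Broyden's method, quasi-Newton methods, Gay's theorem, multi-step quadratic convergence, Krylov spaces, q-order

**AMS subject classifications.** 49M15, 65H10, 65K05, 90C53

## 1 Introduction

Let $\bar u$ be a root of $F:\mathbb R^n\to\mathbb R^n$ at which the Jacobian is invertible. Broyden's method [Bro65] approximates $\bar u$ with one evaluation of $F$ per iteration. We use it in the following form.

> **Algorithm B.** Choose $u^0$ and an invertible $B_0$. For $k=0,1,\dots$, stop if $F(u^k)=0$, and otherwise set
> $$s^k:=-B_k^{-1}F(u^k),\qquad u^{k+1}:=u^k+s^k,\qquad B_{k+1}:=B_k+F(u^{k+1})\frac{(s^k)^T}{\|s^k\|^2}.$$

Write $e_k:=\|u^k-\bar u\|$. The iterates converge *$p$-step q-quadratically* if $e_k\to0$ and $e_{k+p}\le Ce_k^2$ for some $C$ and all $k$. For Lipschitz $F'$, Gay [Gay79] proved this locally with $p=2n$. Mannel [Man21, Theorem 3.6] obtained $p=2d$ if $n-d$ components of $F$ are affine and the corresponding rows of $B_0$ are exact. His experiments indicate that the gain is lost when these rows are perturbed. He also conjectured that the q-order is at least $2^{1/(2d)}$, and that $2d-1$ steps suffice if $d\ge2$.

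Our contributions are as follows. We quote them here for a Lipschitz Jacobian; the upper bounds are proved for Hölder continuous Jacobians.

- For arbitrary $B_0$, every run that converges to $\bar u$ satisfies $e_{k+2\kappa}\le Ce_{k+1}e_k$ (Theorem 3.5). The number $\kappa$ is computed from the affine equations and the initial data. Exact rows give $\kappa=d$, and even then the bound sharpens Mannel's from $O(e_k^2)$ to $o(e_k^2)$.
- For every choice of the affine rows of $B_0$, the worst-case number of steps is exactly $2\kappa^*$, where $\kappa^*$ is the maximum of $\kappa$ over all starting points. It equals $2d$ if and only if the rows are exact. Both conjectures fail for $C^\infty$ mappings (Theorem 4.8, Corollary 4.9 and Remark 4.10).
- The $n-d$ equations need not be affine if their gradients are evaluated at each iterate. The local count then becomes $2d+1$, and this is sharp (Theorems 3.7 and 4.11).

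The main tool is a recursion for the determinant and the adjugate of a matrix pencil. It yields the upper bounds. It also shows that small nonlinear terms can steer a linear run of maximal length into the start of another one, which yields the lower bounds. Most of the work lies in proving that such runs exist for every choice of the affine rows.

For linear systems, Gay's termination theorem was analyzed further by Gerber and Luk [GL81] and O'Leary [OL95] by means of Krylov-type and nested subspaces. Our recursion reproves that theorem, and we claim no novelty for the linear upper bound. Lemma 2.5 extends the subspace property of [Man21]. Local linear convergence is taken from [BDM73], and the Frobenius norm argument in Lemma 3.4 follows [MT76, LF00]. Updates with an exactly computed part belong to the framework of Dennis and Walker [DW81]. For variable metric methods with exact line search, Yuan [Yua84] showed that the infimum of the q-order is one, and Liu, Li and Wen [LLW26] attained it with a $C^\infty$ example for BFGS. Our examples share with theirs the use of flat bump functions and of nearly exact cancellations.

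Section 2 introduces $\kappa$. Section 3 proves the upper bounds, Section 4 proves their sharpness, and Section 5 summarizes the results.

**Notation.** A *run* is a sequence generated by the algorithm in which all matrices are invertible. It is *convergent* if it is infinite and $u^k\to\bar u$. We write $\langle\cdot\rangle$ for the span, $\operatorname{adj}$ for the adjugate, and $\|\cdot\|_F$ for the Frobenius norm. A linear map is *cyclic* if all its complex eigenspaces are one-dimensional, or equivalently if it has a cyclic vector. The constant $C$ may change from line to line.

## 2 A subspace property for arbitrary initial matrices

**Assumption 2.1.** The mapping $F$ is differentiable in a ball around its root $\bar u$, and $\bar B:=F'(\bar u)$ is invertible. For some $L>0$ and $\nu\in(0,1]$ we have $\|F'(u)-\bar B\|\le L\|u-\bar u\|^\nu$ in that ball.

**Assumption 2.2.** We have $1\le d\le n$, and the last $n-d$ components of $F(u)$ equal $A(u-\bar u)$ for a matrix $A$.

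**Definition 2.3.** Let $\hat A$ consist of the last $n-d$ rows of $B_0$. Set
$$\mathcal S:=\ker A,\qquad D:=A^T(AA^T)^{-1}(\hat A-A),$$
with $\mathcal S:=\mathbb R^n$ and $D:=0$ if $d=n$. For $x\in\mathbb R^n$ let $\mathcal K(x)$ be the smallest $D$-invariant subspace that contains $\mathcal S$ and $Dx$. Define
$$\kappa(x):=\dim\mathcal K(x),\qquad \kappa^*:=\max_x\kappa(x).$$

**Remark 2.4.**

1) The space $\mathcal K(x)$ depends on $x$ only through $Ax$. Thus $\kappa(u^0-\bar u)$ can be computed without knowing $\bar u$.
2) Since $\mathcal S+\operatorname{range}D$ is invariant and $AD=\hat A-A$, we have
$$d\le\kappa(x)\le\kappa^*\le d+\operatorname{rank}(\hat A-A)\le n.$$
Moreover, $\kappa^*=d$ if and only if $\hat A=A$.
3) The rank bound can be far from equality. If $\hat A=TA$, then $\kappa^*-d$ is at most the degree of the minimal polynomial of $T$. For instance, $B_0=\gamma F'(u^0)$ gives $\kappa^*\le d+1$ for every $n$.

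Replacing $F$ by $\bar B^{-1}F(\bar u+\cdot)$ and $B_k$ by $\bar B^{-1}B_k$ does not change the steps. Unless stated otherwise, the proofs therefore use the normalization
$$\bar u=0,\qquad F(u)=u+N(u),\qquad E_k:=B_k-I,\qquad f^k:=F(u^k).$$
Under Assumption 2.2, $N$ takes values in $\mathcal S$ and $AE_0=\hat A-A$. Hence $E_0-D$ maps into $\mathcal S$, and $E_0$ may replace $D$ in Definition 2.3.

**Lemma 2.5.** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal K:=\mathcal K(u^0)$ in the normalized setting. In any run, $\mathcal K$ is invariant under all $B_k$, and $u^k,f^k,s^k\in\mathcal K$ for $k\ge1$. From index $1$ on, the restrictions to $\mathcal K$ form a run for $F|_{\mathcal K}$.*

*Proof.* We have $B_0\mathcal K=\mathcal K$ and $B_0u^1=E_0u^0-N(u^0)\in\mathcal K$, so $u^1\in\mathcal K$. Suppose that $u^k\in\mathcal K$ and that $B_{k-1}$ leaves $\mathcal K$ invariant. Then $f^k\in\mathcal K$, so $B_k$ leaves $\mathcal K$ invariant. Since $B_k$ is invertible, $s^k$ and $u^{k+1}$ lie in $\mathcal K$. The last claim now follows from the update formula. ∎

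## 3 Multi-step error bounds

### 3.1 A polynomial recursion

On a real or complex space of dimension $m$, consider linear maps $B_k=I+E_k$, vectors $f^k,s^k,\Delta^k$ and linear functionals $v_k$ with
$$B_ks^k=-f^k,\qquad f^{k+1}=f^k+s^k+\Delta^k,\qquad B_{k+1}=B_k+f^{k+1}v_k,\qquad v_ks^k=1. \tag{1}$$
Algorithm B corresponds to $v_k=(s^k)^T/\|s^k\|^2$ and $\Delta^k=N(u^{k+1})-N(u^k)$. With the projector $P_k:=s^kv_k$, (1) implies
$$f^{k+1}=-E_ks^k+\Delta^k,\qquad E_{k+1}=E_k(I-P_k)+\Delta^kv_k. \tag{2}$$

Let $\Lambda_k(z):=I-(1-z)B_k=zB_k-E_k$, and define the polynomials
$$\chi_k:=\det\Lambda_k,\qquad g_k:=\operatorname{adj}(\Lambda_k)f^k,\qquad h_k:=\operatorname{adj}(\Lambda_k)\Delta^k.$$
We denote their coefficients of $z^j$ by $\chi_k^j,g_k^j,h_k^j$. Note that
$$\chi_k(1)=1,\qquad g_k(1)=f^k,\qquad \chi_k^0=\det(-E_k),\qquad g_k^{m-1}=\operatorname{adj}(B_k)f^k.$$

**Lemma 3.1.** *The relations (1) imply*
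$$g_{k+1}=zg_k+\chi_ks^k+h_k,\qquad \chi_{k+1}=z\chi_k-(1-z)v_k(zg_k+h_k).$$

*Proof.* We have $\Lambda_{k+1}=\Lambda_k-(1-z)f^{k+1}v_k$. By Cramer's rule and the determinant formula for rank-one changes,
$$g_{k+1}=\operatorname{adj}(\Lambda_k)f^{k+1},\qquad \chi_{k+1}=\chi_k-(1-z)v_kg_{k+1}.$$
Inserting $f^{k+1}=zf^k+\Lambda_ks^k+\Delta^k$ gives the first identity. The second follows from the first and $v_ks^k=1$. ∎

In terms of coefficients, with negative superscripts denoting zero,
$$\begin{aligned}g_{k+1}^j&=g_k^{j-1}+\chi_k^js^k+h_k^j,\\ \chi_{k+1}^j&=\chi_k^{j-1}-v_k\big(g_k^{j-1}-g_k^{j-2}+h_k^j-h_k^{j-1}\big).\end{aligned}\tag{3}$$
We arrange the coefficients in the order
$$(c_k^1,\dots,c_k^{2m}):=(\chi_k^0,g_k^0,\chi_k^1,g_k^1,\dots,\chi_k^{m-1},g_k^{m-1}).$$
Apart from the terms with $h_k$, (3) expresses $c_{k+1}^i$ linearly through $c_k^{i-1},c_k^{i-2},c_k^{i-3}$.

**Corollary 3.2.** *Let all $\Delta^k$ vanish. As long as (1) holds, the following statements are true.*

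1) *We have $c_k^i=0$ for $i\le k$. In particular, $f^{2m}=0$ and $E_{2m}$ is nilpotent. If $E_0$ is singular, then already $f^{2m-1}=0$ and $E_{2m-1}$ is nilpotent.*
2) *Let $k<2m$, and let $\pi_k$ be the product of the numbers $-v_ls^{l-1}$ over odd $l<k$. Then $c_k^{k+1}=\chi_0^0\pi_k$ for even $k$, and $c_k^{k+1}=\chi_0^0\pi_ks^{k-1}$ for odd $k$.*

*Proof.* The formulas for $c_k^i$ follow from (3) by induction on $k$. If all $c_k^i$ vanish, then $g_k=0$ and $\chi_k=z^m$, so $f^k=0$ and $E_k$ is nilpotent. If $E_0$ is singular, then $\chi_0^0=0$, and 2) shows that this happens for $k=2m-1$. ∎

### 3.2 Mixed linear–nonlinear systems

We use the following case of the bounded deterioration theorem [BDM73, Theorem 3.2]. It applies in particular to Algorithm B.

**Theorem 3.3.** *Let Assumption 2.1 hold. Suppose that an update rule for the iteration $u^{k+1}=u^k-B_k^{-1}F(u^k)$ satisfies*
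$$\|B_{k+1}-\bar B\|_F\le\|B_k-\bar B\|_F+\alpha\max\{e_k,e_{k+1}\}^\nu$$
*near $(\bar u,\bar B)$, for some constant $\alpha$. Then for all $(u^0,B_0)$ sufficiently close to $(\bar u,\bar B)$ the iteration is well defined, $e_{k+1}\le e_k/2$ for all $k$, and the $B_k$ are uniformly bounded.*

Without the closeness of the initial data, we have the following substitute.

**Lemma 3.4.** *Under Assumption 2.1, every convergent run of Algorithm B has bounded matrices and satisfies $e_{k+1}/e_k\to0$.*

*Proof.* Let $\theta_k:=\|E_ks^k\|/\|s^k\|$. Choose $k_0$ so large that the iterates with $k\ge k_0$ lie in the ball of Assumption 2.1, and that $\omega:=\sup_{k\ge k_0}e_k^\nu$ satisfies $400L^2\omega^2\le1-4^{-\nu}$. For $k\ge k_0$ we have
$$\|\Delta^k\|\le L\max\{e_k,e_{k+1}\}^\nu\|s^k\|.$$
Since $L\omega\le1/10$, (2) gives
$$\tfrac9{10}e_{k+1}\le\|f^{k+1}\|\le\big(\theta_k+L\max\{e_k,e_{k+1}\}^\nu\big)(e_k+e_{k+1}). \tag{4}$$
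Thus $\theta_k\le1/10$ implies $e_{k+1}\le e_k/2$. Whatever the value of $\theta_k$, it follows that
$$e_{k+1}^{2\nu}\le4^{-\nu}e_k^{2\nu}+100\omega^2\theta_k^2.$$
Moreover, (2) yields $\|E_{k+1}\|_F^2=\|E_k\|_F^2-\theta_k^2+\|\Delta^k\|^2/\|s^k\|^2$.

Put $\Theta_T:=\sum_{k=k_0}^{T-1}\theta_k^2$ and $S_T:=\sum_{k=k_0}^Te_k^{2\nu}$. Summing the last two relations gives
$$(1-4^{-\nu})S_T\le\omega^2(1+100\Theta_T),\qquad \|E_T\|_F^2+\Theta_T\le\|E_{k_0}\|_F^2+2L^2S_T.$$
By the choice of $k_0$, we obtain $\|E_T\|_F^2+\Theta_T/2\le\|E_{k_0}\|_F^2+1$. Hence the matrices are bounded and $\theta_k\to0$, and (4) finishes the proof. ∎

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold, and let $\kappa:=\kappa(u^0-\bar u)$.*

1) *For every convergent run of Algorithm B there is $C>0$ such that*
$$e_{k+2\kappa}\le C\,e_{k+1}\,e_k^{\nu}\qquad\forall k\ge1. \tag{5}$$
2) *There are $\delta,\varepsilon,C>0$ such that, whenever $\|u^0-\bar u\|\le\delta$ and $\|B_0-\bar B\|\le\varepsilon$, Algorithm B either stops at $\bar u$ or generates a convergent run that satisfies (5) with this $C$.*

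*Proof.* In 1) it suffices to consider large $k$. By Lemma 3.4, respectively Theorem 3.3, we may then assume for all $l\ge k$ that
$$\|B_l\|\le C,\qquad e_{l+1}\le \tfrac12e_l,\qquad \tfrac12e_l\le\|f^l\|\le2e_l,\qquad \|\Delta^l\|\le Ce_l^\nu\|s^l\|.$$
In 2) these constants do not depend on the initial data. Note that $e_l/2\le\|s^l\|\le3e_l/2$.

By Lemma 2.5 we can use (3) on $\mathcal K$ with $m=\kappa$. Put $w_l^i:=|c_l^i|\,e_l$ for odd $i$ and $w_l^i:=\|c_l^i\|$ for even $i$, and let $w_l^i:=0$ for $i\le0$. Since $\|v_l\|\le2/e_l$ and $\|h_l^j\|\le Ce_l^{1+\nu}$, (3) yields
$$w_{l+1}^1\le Ce_{l+1}e_l^\nu,\qquad w_{l+1}^i\le C\big(w_l^{i-1}+w_l^{i-2}+w_l^{i-3}+e_l^{1+\nu}\big). \tag{6}$$

We claim that
$$w_l^i\le Ce_{k+1}e_k^\nu\qquad\text{for all } l\ge k+i.$$
For $i=1$ this is the first inequality in (6). For $i\ge2$ it follows inductively from the second, which is then used only at indices at least $k+1$. Taking $l=k+2\kappa$ and recalling that $f^l=g_l(1)=\sum_jg_l^j$, we obtain (5). ∎

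**Remark 3.6.** For $\hat A=A$ and $\nu=1$, (5) reads $e_{k+2d}\le Ce_{k+1}e_k$. This implies [Man21, Theorem 3.6], and its right-hand side is $o(e_k^2)$ by Lemma 3.4. For $d=1$ it is the classical estimate for the secant method.

### 3.3 Nonlinear equations with known gradients

We now drop Assumption 2.2 and suppose instead that the gradients of $F_{d+1},\dots,F_n$ are available.

> **Algorithm H.** Proceed as in Algorithm B, but update only the first $d$ rows. For $j>d$ and all $k\ge0$, use $F_j'(u^k)$ as the $j$-th row of $B_k$.

If these components are affine, Algorithm H is Algorithm B with $\hat A=A$. In general its iterates do not lie in a proper affine subspace, but the number of steps is still independent of $n$.

**Theorem 3.7.** *Let Assumption 2.1 hold and let $1\le d<n$. There are $\delta,\varepsilon,C>0$ such that, whenever $\|u^0-\bar u\|\le\delta$ and $\|B_0-\bar B\|\le\varepsilon$, Algorithm H either stops at $\bar u$ or generates a convergent run with*
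$$e_{k+2d+1}\le Ce_k^{1+\nu}\qquad\forall k\ge0.$$

*Proof.* We argue first without normalization. The first $d$ rows of $B_k-\bar B$ obey Broyden's bounded deterioration estimate, and the others are $O(e_k^\nu)$. Hence Theorem 3.3 applies. For $j>d$ we have $F_j(u^{l+1})=O(e_l^\nu\|s^l\|)$. Consequently, $B_{l+1}$ differs from $B_l+F(u^{l+1})v_l$ by $O(e_l^\nu)$.

Now normalize and take $m=n$. This difference changes the coefficients of $\chi_{l+1}$ by $O(e_l^\nu)$ and those of $g_{l+1}$ by $O(e_l^\nu e_{l+1})$. Thus (6) remains valid.

The matrix $E_l$ lies within $O(e_l^\nu)$ of a matrix $\tilde E$ of rank at most $d$. By multilinearity in the columns, the determinant of $z(I+\tilde E)-\tilde E$ is divisible by $z^{n-d}$, and its minors of order $n-1$ are divisible by $z^{n-d-1}$. Therefore
$$w_l^i\le Ce_l^{1+\nu}\qquad\text{for all } l \text{ and all } i\le i_0:=2(n-d)-1.$$
For $i>i_0$, induction with (6) gives $w_l^i\le Ce_k^{1+\nu}$ whenever $l\ge k+i-i_0$. Since $2n-i_0=2d+1$, the claim follows from $f^l=g_l(1)$. ∎

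## 4 Sharpness of the bounds

We first construct linear runs of maximal length. We then join infinitely many of them by small nonlinear terms.

### 4.1 Linear runs of maximal length

Let $X$ be a complex space of dimension $m$ with a symmetric bilinear form $G$, which may be degenerate. The *linear run* of $(E,G,u)$ is (1) with
$$B_0=I+E,\qquad f^0=u,\qquad \Delta^k=0,\qquad v_k=\frac{G(s^k,\cdot)}{G(s^k,s^k)}.$$
In a linear run we write $u^k$ for $f^k$. Scaling $G$ has no effect, and scaling $u$ merely scales the iterates. For real data and the Euclidean form, extended bilinearly, we obtain Algorithm B for $F(u)=u$. In that case we omit $G$.

**Definition 4.1.** The triple $(E,G,u)$ is *long* if

- $G(s^k,s^k)\ne0$ for $k\le2m-2$, and $B_0,\dots,B_{2m-1}$ are invertible;
- $u^0,\dots,u^{2m-1}$ are pairwise distinct;
- $G(s^{k-1},s^k)\ne0$ for $1\le k\le2m-2$.

The pair $(E,G)$ is *good* if $(E,G,u)$ is long for some $u$.

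These conditions require successively defined rational functions not to vanish. The long triples therefore form a Zariski-open set, and goodness persists under small perturbations. We call a property *generic* if it holds on a nonempty Zariski-open subset of an affine parameter space. Finitely many generic properties hold simultaneously on a dense set of real parameters.

**Lemma 4.2.** *Let $(E,G,u)$ be long.*

1) *If $E$ is invertible, then $s^{2m-1}$ is a nonzero multiple of $s^{2m-2}$, and $u^{2m}=0$.*
2) *If $E$ is singular and $m\ge2$, then $R:=\operatorname{range}E$ has dimension $m-1$, the map $E_1|_R$ is invertible, and $(E_1|_R,G,u^1)$ is long.*
3) *No eigenvector of $E$ lies in the radical of $G$.*

*Proof.* 1) By Corollary 3.2, $\operatorname{adj}(B_{2m-1})u^{2m-1}=c^{2m}_{2m-1}$ is a nonzero multiple of $s^{2m-2}$, and $u^{2m}=0$.

2) By (2), the run takes place in $R$ from index $1$ on. It makes at least $2m-2$ steps there. Corollary 3.2 1) forces $\dim R=m-1$ and the invertibility of $E_1|_R$. The conditions of Definition 4.1 are inherited.

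3) If $y$ were such an eigenvector, then (1) would descend to $X/\langle y\rangle$. Corollary 3.2 would give $u^{2m-2}\in\langle y\rangle$, hence $s^{2m-2}\in\langle y\rangle$. This contradicts $G(s^{2m-2},s^{2m-2})\ne0$. ∎

The next lemma lowers the dimension by spending two steps near an eigenvector.

**Lemma 4.3.** *Let $m\ge2$, let $E$ be cyclic, and let $I+E$ be invertible. Suppose that $Ey=\zeta y$ and $G(y,y)\ne0$. If $\zeta=0$, suppose that this eigenvalue is multiple. Put*
$$E':=E-\zeta\,y\,\frac{G(y,\cdot)}{G(y,y)}.$$
*On $X/\langle y\rangle$ let $\bar E$ be induced by $E$, and let $\bar G(\xi,\eta):=G(E'\xi,E'\eta)$. If $(\bar E,\bar G)$ is good and $G(y,E'\,\cdot)\not\equiv0$, then $(E,G)$ is good.*

*Proof.* We have $E'y=0$ and $E'E=E'E'$, and $I+E'$ is invertible. Thus $E'$ induces a map $X/\langle y\rangle\to X$ that intertwines $\bar E$ with $E'$. Its kernel is $\bar E$-invariant and lies in the radical of $\bar G$, so it is trivial by Lemma 4.2 3). Hence $R':=\operatorname{range}E'$ has dimension $m-1$, and $(E'|_{R'},G)$ is good.

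Let $M:=(I+E)^{-1}E$, $q(z):=\det(zI-M)$ and $z_0:=\zeta/(1+\zeta)$. The hypothesis on $\zeta$ gives $q(z)/z\to0$ as $z\to z_0$. Since $M$ is cyclic, $\operatorname{adj}(z_0I-M)$ has range $\langle y\rangle$. A generic $x\in X$ therefore satisfies the following conditions:

- $\operatorname{adj}(z_0I-M)x=\gamma y$ with $\gamma\ne0$;
- $(E'|_{R'},G,E'x)$ is long;
- $G(y,(I+E')^{-1}E'x)\ne0$.

For $z\ne z_0$ near $z_0$, choose $u^0$ such that $s^0=\operatorname{adj}(zI-M)x$. Then $Ms^0=zs^0-q(z)x$. With $\rho:=\det B_0/\det B_1$, formula (2) and the Sherman–Morrison formula give
$$u^1=-B_0Ms^0,\qquad s^1=\rho\big(zs^0-q(z)x\big),\qquad u^2=\rho\,q(z)E_1x.$$

Let $z\to z_0$. Both $s^0$ and $s^1/(\rho z)$ tend to $\gamma y$. Hence $E_1,E_2\to E'$ and $\rho\to1+\zeta\neq0$. Since $E_1s^0=0$, the range of $E_1$ is a hyperplane, and it tends to $R'$. From index $2$ on, the run takes place in this hyperplane. After rescaling, its data tend to $(E'|_{R'},G,E'x)$, so it is long there for $z$ near $z_0$.

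Moreover, $G(s^0,s^1)\ne0$, and the third condition on $x$ gives $G(s^1,s^2)\ne0$. Finally, $u^0$ and $u^1/z$ have nonzero limits, whereas $u^2,\dots,u^{2m-1}$ are $O(q(z))=o(|z|)$. As $u^0\ne u^1$, all iterates are distinct. ∎

**Corollary 4.4.** *The pair $(E,G)$ is good in each of the following cases.*

1) *$I+E$ is invertible, and $G(\xi,\eta)=\ell(\xi)\ell(\eta)$ for a functional $\ell$ that vanishes on no eigenvector of $E$.*
2) *$E$ is real, nilpotent and cyclic, and $G$ is real and positive definite.*

*Proof.* Both claims are clear for $m=1$. We use induction and Lemma 4.3.

In 1), $E$ is cyclic, and for $m\ge2$ it has an eigenvalue that is not a simple zero. Since $E'=E$ on $\ker\ell$, the functional $\ell$ vanishes on no eigenvector of $E'$. In particular, $\ker E'=\langle y\rangle$. Thus $\bar\ell:=\ell E'$ vanishes on no eigenvector of $\bar E$. So $(\bar E,\bar G)$ is again of type 1), and $G(y,E'\,\cdot)=\ell(y)\bar\ell\not\equiv0$.

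In 2), let $y$ span $\ker E$. Then $E'=E$, the pair $(\bar E,\bar G)$ is again of type 2), and $y\in\operatorname{range}E'$. ∎

### 4.2 Prescribed affine rows

A rank-one change with prescribed range suffices to make a cyclic matrix good. The idea is to make the Euclidean form degenerate to a form of rank one.

**Proposition 4.5.** *Let $E$ be a cyclic map on a real Euclidean space $X$, let $I+E$ be invertible, and let $b\in X$ be a unit vector. Then $E+br^T$ is good for some $r\in X$.*

*Proof.* Let $\mathcal C$ be the smallest $E$-invariant subspace containing $b$. The map $Z$ induced on $X/\mathcal C$ is cyclic, and its spectrum $\Sigma$ does not contain $-1$.

**Case 1: $\dim\mathcal C=1$.** Write $Eb=\alpha b$, and identify $X/\mathcal C$ with $b^\perp$. Choose $r\in b^\perp$ such that $r^T$ vanishes on no eigenvector of $Z$. With $T:=\operatorname{diag}(t,I)$ on $\langle b\rangle\oplus b^\perp$ and $t\to\infty$,
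$$T^{-1}(E+tbr^T)T\to\begin{pmatrix}\alpha&r^T\\0&Z\end{pmatrix},\qquad t^{-2}(T\xi)^T(T\eta)\to(b^T\xi)(b^T\eta).$$
The limit pair is good by Corollary 4.4 1). Hence $E+tbr^T$ is good for large $t$.

**Case 2: $\dim\mathcal C\ge2$.** We prepare two applications of Lemma 4.3.

*Choice of the first eigenvector.* Let $x(z):=\operatorname{adj}(zI-E|_{\mathcal C})b$. The coefficients of this polynomial form a basis of $\mathcal C$, and the leading one is $b$. For $\lambda\in\mathbb C$ let $X_\lambda$ be the space of complex vectors $\xi$ with $(E-\lambda I)\xi\in\mathbb Cb$. It contains $x(\lambda)\ne0$. It equals $\mathbb Cx(\lambda)$ if $\lambda\notin\Sigma$, and its dimension is always at most two because $E$ is cyclic.

For real $\alpha$ put
$$y:=\frac{x(\alpha)}{\|x(\alpha)\|},\qquad \ell_\lambda:=\lambda b^T-\alpha(b^Ty)y^T.$$
For fixed $\lambda$, the rational function $\alpha\mapsto\alpha(b^Ty)\,y^Tx(\lambda)$ vanishes at $0$ but not identically, so it is not constant. We can therefore fix $\alpha\notin\Sigma\cup\{0,-1\}$ such that $b^Ty\ne0$ and $\ell_\lambda x(\lambda)\ne0$ for all $\lambda\in\Sigma$.

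Adding a multiple of $by^T$ to $E$ changes none of the $X_\lambda$, so we may assume that $Ey=\alpha y$. We will not use the cyclicity of this modified $E$.

*Choice of $r$.* The polynomial $\lambda\mapsto\ell_\lambda x(\lambda)$ is monic. Hence the nonzero spaces $X_\lambda\cap\ker\ell_\lambda$, $\lambda\in\mathbb C$, form a finite set of lines. None of $b$, $x'(\alpha)$ and $x(-1)$ is a multiple of $y$, because the coefficients of $x$ are linearly independent. We can thus choose a real $r$ with
$$r^Ty=0,\qquad r^Tb=1,\qquad r^Tx'(\alpha)\ne0,\qquad r^Tx(-1)\ne0,$$
such that $r^T$ vanishes on none of those lines except $\mathbb Cy$.

Let $E_\infty:=(I-br^T)E|_{r^\perp}$. Its eigenvectors for $\lambda$ lie in $X_\lambda\cap r^\perp$, so $-1$ is not an eigenvalue.

The eigenvalue $\alpha$ is algebraically simple. Indeed, differentiating $(E-zI)x(z)\in\mathbb Cb$ gives $(E-\alpha I)x'(\alpha)\in x(\alpha)+\mathbb Cb$. A solution of $(E_\infty-\alpha I)\xi=x(\alpha)$ would therefore lie in $x'(\alpha)+\mathbb Cy$, which does not meet $r^\perp$.

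Let $W$ be the $E_\infty$-invariant complement of $\langle y\rangle$ in $r^\perp$. By the choice of $r$, the functional
$$\ell:=b^T(E_\infty-\alpha yy^T)$$
vanishes on no eigenvector of $E_\infty|_W$. In particular, $E_\infty|_W$ is cyclic.

*The limit $t\to\infty$.* Put $E_t:=E+tbr^T$, so that $E_ty=\alpha y$. Since $E_t/t\to br^T$, the map $E_t$ has a simple real eigenvalue $\zeta_t\sim t$ with a unit eigenvector $y_t\to b$ and a left eigenvector $r_t\to r$. On the invariant hyperplane $r_t^\perp$, it coincides with $(I-br_t^T/r_t^Tb)E$. This restriction tends to $E_\infty$. Hence there is an invariant decomposition
$$X=\langle y\rangle\oplus\langle y_t\rangle\oplus W_t,\qquad W_t\to W,\qquad E_t|_{W_t}\to E_\infty|_W.$$
For large $t$ it follows that $E_t$ is cyclic and that $I+E_t$ is invertible.

Apply Lemma 4.3 to $E_t$ and $y$. Here $E_t'=E_t-\alpha yy^T$, and $y^TE_t'\ne0$ for large $t$ because $y^Tb\ne0$. It remains to show that $(\bar E_t,\bar G)$ is good. We have $\bar G(y_t,y_t)=\|E_t'y_t\|^2>0$, which settles the case $\dim X=2$.

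If $\dim X>2$, apply Lemma 4.3 again, now to $(\bar E_t,\bar G)$ and $y_t$. Let $a_t:=E_t'y_t/\|E_t'y_t\|$, so that $a_t\to b$. The new quotient can be identified with $W_t$. Its form is $(\Xi_t\xi)^T(\Xi_t\eta)$, where
$$\Xi_t:=E_t'E_t-\zeta_t\,a_ta_t^TE_t'.$$
The remaining hypothesis of the lemma reads $a_t^T\Xi_t\not\equiv0$.

On $W_t$, both $E_t'$ and $E_t'E_t$ stay bounded, and $b^TE_t'$ tends to $\ell$. Therefore $\Xi_t/\zeta_t\to-b\ell$ on $W_t$. This verifies the remaining hypothesis for large $t$. It also shows that the form divided by $\zeta_t^2$ tends to $\ell(\xi)\ell(\eta)$. The limit pair is good by Corollary 4.4 1), and the claim follows. ∎

Fix a unit vector $b\in\mathcal S$ and a subspace $\mathcal K\supset\mathcal S$. We call a real pair $(E,u)$ on $\mathcal K$ *ready* if it is long, $E$ is invertible, and
$$(s^0)^T\operatorname{adj}(E)b\ne0.$$
This is an open condition, and it is invariant under scaling of $u$.

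We also need Wonham's pole assignment theorem [Won67]: if no proper $E$-invariant subspace contains $\mathcal S$, then $E$ can be given any real monic characteristic polynomial of the appropriate degree by adding a linear map into $\mathcal S$.

**Lemma 4.6.** *In the normalized setting let $\hat B$ be invertible, and let $\kappa^*$ be formed with $\hat A=A\hat B$. There are a subspace $\mathcal K\supset\mathcal S$ of dimension $\kappa^*$ and an index $k_0\in\{0,1\}$ with the following property. Every neighborhood of $(0,\hat B)$ contains a pair $(u^0,B_0)$ with $AB_0=\hat A$ and $B_0\mathcal K=\mathcal K$ whose linear run has $u^{k_0}\in\mathcal K$ and $(E_{k_0}|_{\mathcal K},u^{k_0})$ ready. If $k_0=1$, then $u^0\notin\mathcal K$.*

*Proof.* Choose $x$ with $\kappa(x)=\kappa^*$, and if possible also with $x\in\mathcal K(x)$. Put $\mathcal K:=\mathcal K(x)$ and $X:=\mathcal K+\langle x\rangle$. Let $\mathcal F$ be the affine space of maps on $X$ that differ from $(\hat B-I)|_X$ by a map into $\mathcal S$. Every $E\in\mathcal F$ satisfies $\mathcal K=\mathcal S+EX$.

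Let $X_0$ be the smallest invariant subspace containing $\mathcal S$. This space and the map induced on $X/X_0$ are the same for all $E\in\mathcal F$. The induced map has the cyclic vector $x$, and $-1$ is not among its eigenvalues. Assign to $X_0$ distinct real eigenvalues that differ from $0$, from $-1$ and from those of the induced map. We obtain a cyclic $E\in\mathcal F$ with $I+E$ invertible. Moreover, $\mathcal S\subset X_0=EX_0$, so $EX=\mathcal K$.

By Proposition 4.5, a generic pair $(E,u^0)\in\mathcal F\times X$ is long, and it also satisfies $EX=\mathcal K$. Fix such an $E$ close to $(\hat B-I)|_X$, and extend it by $\hat B-I$ on $X^\perp$ to define $E_0$. As $u^0$ may be scaled, it remains to prove readiness for generic $u^0\in X$, or equivalently for generic $s:=s^0$. If $X=\mathcal K$, this is immediate with $k_0=0$.

Now let $X\ne\mathcal K$, and let $y$ span $\ker E$. Then $y\in\mathcal K$. Otherwise we would have $Ex=E\tilde x$ for some $\tilde x\in\mathcal K=\mathcal K(\tilde x)$, contrary to the choice of $x$. By Lemma 4.2 2), $(E_1|_{\mathcal K},u^1)$ is long and $E_1|_{\mathcal K}$ is invertible.

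Let $a\in X$ be a normal vector of $\mathcal K$, and write $b=E\xi$. Since $E_1=E(I-ss^T/\|s\|^2)$, the solution $\beta\in\mathcal K$ of $E_1\beta=b$ is
$$\beta=\xi-\frac{s^T\xi}{s^Ty}\,y-\frac{a^T\xi}{a^Ts}\,s.$$
The step $s^1$ is a nonzero multiple of $Ms$, where $M:=(I+E)^{-1}E$. So we must show that the polynomial $(s^Ty)(a^Ts)(Ms)^T\beta$ in $s$ is not identically zero. On $y^\perp$ it equals
$$-(a^Ts)(\xi^Ts)(y^TMs).$$
None of $a$, $\xi$ and $M^Ty$ is a multiple of $y$. For $a$ and $\xi$ this follows from $a\perp y$ and $E\xi\ne0$. For $M^Ty$ it follows from $y^TMy=0$ and $y\in\mathcal K=\operatorname{range}M$. Hence the product does not vanish identically on $y^\perp$. ∎

### 4.3 The counterexamples

**Lemma 4.7.** *Let $(E,u)$ be ready on a space of dimension $m$. Consider (1) with the Euclidean $v_k$, with $(E_0,f^0)$ near $(E,u)$, and with $\Delta^k=\mu_kb$ for small $\mu=(\mu_0,\dots,\mu_{2m-1})$. Put*
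$$\Psi:=(\chi_{2m}^0,\dots,\chi_{2m}^{m-1},f^{2m}).$$
*Then $\Psi=0$ whenever $\mu=0$. At $(E_0,f^0,\mu)=(E,u,0)$ the derivative $\partial_\mu\Psi$ is invertible, and $E_*:=E_{2m}$ is nilpotent and cyclic with $\operatorname{adj}(E_*)b\ne0$.*

*Proof.* Corollary 3.2 gives $\Psi=0$ for $\mu=0$ and the nilpotency of $E_*$. In the unperturbed run, $v_ks^{k-1}\ne0$ for $1\le k\le2m-1$ by Lemma 4.2 1). Since $\operatorname{adj}(I-P_k)=P_k$, (2) gives
$$\operatorname{adj}(E_{k+1})=P_k\operatorname{adj}(E_k). \tag{7}$$
Hence $v_k\operatorname{adj}(E_k)b\ne0$ for all $k<2m$, and $\operatorname{adj}(E_*)b\ne0$. In particular, $E_*$ has rank $m-1$ and is cyclic.

Now let only $\mu_k$ be nonzero. By (3),
$$\chi_{k+1}^0=-\mu_kv_k\operatorname{adj}(-E_k)b.$$
Apply Corollary 3.2 from index $k+1$ on. It shows that $c_{2m}^i=0$ for $i<2m-k$, while $c_{2m}^{2m-k}$ has a nonzero derivative with respect to $\mu_k$ at $0$. The $2m$ partial derivatives of $(c_{2m}^1,\dots,c_{2m}^{2m})$ are therefore linearly independent.

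At the base point $f^{2m}=0$, so $\partial_\mu g_{2m}=\operatorname{adj}(\Lambda_{2m})\partial_\mu f^{2m}$. Thus those derivatives are the images of the columns of $\partial_\mu\Psi$ under one linear map. Hence the square matrix $\partial_\mu\Psi$ is invertible. ∎

**Theorem 4.8.** *Let $1\le d\le n$. Let $\bar B$ and $\hat B$ be invertible matrices whose last $n-d$ rows are $A$ and $\hat A$, respectively. Let $b\ne0$ satisfy $b_j=0$ for $j>d$. Then there is $\varphi\in C^\infty(\mathbb R^n)$, vanishing at $\bar u=0$ together with all its derivatives, such that*
$$F(u):=\bar Bu+\varphi(u)b$$
*has the following property. Every neighborhood of $(0,\hat B)$ contains a pair $(u^0,B_0)$, where $B_0$ has the last rows $\hat A$, for which Algorithm B generates a convergent run with*
$$\liminf_{k\to\infty}\frac{\log e_{k+2\kappa^*-1}}{\log e_k}=1. \tag{8}$$

*Proof.* Normalize, so that $b\in\mathcal S$, and assume that $\|b\|=1$. Take $\mathcal K$ from Lemma 4.6 and put $m:=\kappa^*$. All matrices below leave $\mathcal K$ invariant and induce the same map on $\mathbb R^n/\mathcal K$ as $\hat B$. They are thus invertible as soon as their restrictions to $\mathcal K$ are.

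We build $\varphi$ in stages, starting from $\varphi=0$. At each stage it is a finite sum of bump functions and vanishes near $0$. By a *block* we mean the first $2m$ iterates of the linear run of a ready pair. They are distinct and nonzero.

*Extension step.* Suppose that a run for the current $\varphi$ reaches a ready pair at index $k$. Suppose also that the block $u^k,\dots,u^{k+2m-1}$ lies in an open annulus centered at $0$ on which $\varphi$ vanishes, and that no earlier iterate belongs to the block.

Choose smooth functions $\psi_0,\dots,\psi_{2m-1}$ with disjoint compact supports in this annulus, such that $\psi_j=1$ near $u^{k+j}$. The supports are to avoid all earlier iterates. Add $\sum_j\eta_j\psi_j$ to $\varphi$.

For small $\eta$, the iterates up to $u^k$ do not change, and the other points of the block move only slightly. The point $u^{k+2m}$ is close to $0$, where $\varphi$ vanishes. Hence
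$$\Delta^{k+j}=(\eta_{j+1}-\eta_j)b,\qquad \eta_{2m}:=0,$$
and these $2m$ differences are an invertible linear function of $\eta$. The pair $(E_k,f^k)$ depends smoothly on $\eta_0$. This does not contribute to the derivative of $\Psi$, because $\Psi$ vanishes identically for $\mu=0$. By Lemma 4.7, the map $\eta\mapsto\Psi$ is a local diffeomorphism at $0$.

By Corollary 4.4 2), there is a real $x\in\mathcal K$ such that $(E_*,x)$ is long and its first step is not orthogonal to $\operatorname{adj}(E_*)b$. For small $\sigma,\tau$, choose $\eta$ such that
$$\Psi=(\sigma,0,\dots,0,\tau x).$$
Then $u^{k+2m}=\tau x$, and $E_{k+2m}|_{\mathcal K}$ is close to $E_*$ and has determinant $\pm\sigma$.

Fix a small $\sigma\ne0$. The pair $(E_{k+2m}|_{\mathcal K},x)$ is then ready for all small $\tau\ge0$. As $\tau\downarrow0$, the points of its block tend to nonzero limits. The run thus continues with a new block, all of whose points have norms between fixed positive multiples of $\tau$.

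Given $i\in\mathbb N$, we can therefore choose first $\sigma$ and then $\tau>0$ so small that the following conditions hold:

- The function added to $\varphi$ has $C^i$ norm at most $2^{-i}$.
- The old block stays in its annulus and retains any strict inequality imposed on it earlier.
- The new block lies in an annulus of outer radius less than $1/i$ that is enclosed by all annuli used so far.
- With $k':=k+2m$, we have
$$e_{k'+2m-1}>e_{k'}^{\,1+1/i}. \tag{9}$$

*Conclusion.* At stage $i$ we either extend an existing run in this way or start a new run by Lemma 4.6. For a new run we take $\|B_0-\hat B\|<1/i$. We scale $u^0$ so that it and the first block lie in a new innermost annulus of outer radius less than $1/i$. The stages are ordered so that infinitely many runs are started and each is extended infinitely often.

The annuli are disjoint, and each block is perturbed only once. Later stages therefore do not alter completed parts of any run. The series defining $\varphi$ converges in every $C^j$ norm, and each of its terms vanishes near $0$. Hence $\varphi$ is smooth and all its derivatives vanish at $0$.

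Every constructed run is convergent and satisfies (9) for arbitrarily large $i$ and $k'$. Its errors eventually decrease by Lemma 3.4, so (8) follows. ∎

**Corollary 4.9.** *Let $1\le d\le n$, and let $A,\hat A\in\mathbb R^{(n-d)\times n}$ have full row rank. Consider all mappings that satisfy Assumption 2.1 with $\nu=1$ and Assumption 2.2 with this $A$, and all convergent runs of Algorithm B for which $B_0$ has the last rows $\hat A$. The least $p$ such that all these runs are $p$-step q-quadratically convergent is*
$$p=2\kappa^*.$$
*It equals $2d$ if and only if $\hat A=A$. The same holds if only $C^\infty$ mappings are admitted.*

*Proof.* The errors of a convergent run eventually decrease. Theorem 3.5 thus shows that $p=2\kappa^*$ suffices, and (8) excludes every smaller $p$. The second claim is Remark 2.4 2). ∎

**Remark 4.10.**

1) Take $\hat B=\bar B$ and $b_j\ne0$ for all $j\le d$. Then exactly $d$ components are nonlinear, the affine rows are exact, and the initial data are arbitrarily close to $(\bar u,F'(\bar u))$. By (8), the runs have q-order one and are not $(2d-1)$-step q-quadratically convergent. This refutes both conjectures of [Man21] for $C^\infty$ mappings, for every $d$ for which they were stated. For $d=n$ it shows that Gay's count $2n$ is optimal.
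2) The construction relies on flat nonlinearities. It does not decide the conjectures for analytic mappings, and it says nothing about typical initial data.

The additional step in Theorem 3.7 cannot be avoided either.

**Theorem 4.11.** *Let $1\le d<n$. There is $F\in C^\infty(\mathbb R^n,\mathbb R^n)$ with $F(0)=0$ and $F'(0)=I$ such that every neighborhood of $(0,I)$ contains initial data for which Algorithm H generates a convergent run with*
$$\liminf_{k\to\infty}\frac{\log e_{k+2d}}{\log e_k}=1.$$

*Proof.* It suffices to treat $n=d+1$, since further equations $u_j=0$ can be appended. We take $N$ constant near each iterate, so that the last row of each $E_k$ is zero. As long as $N$ vanishes at the iterates, Algorithm H produces the linear run.

Call $(E,u)$ *admissible* if the last row of $E$ is zero, the pair is long, and $(s^0)^T\operatorname{adj}(E)\ne0$. This condition is open among matrices with zero last row. By Corollary 4.4 2), it holds for generic $u$ if $E$ has zero last row and is nilpotent and cyclic. Small nonzero multiples of the upper shift matrix therefore provide starting pairs.

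For an admissible pair, Lemma 4.2 shows that $u^0,\dots,u^{2d}$ are distinct and nonzero, that $s^{2d}$ is parallel to $s^{2d-1}$, and that $u^{2d+1}=0$. The matrix $E_*:=E_{2d+1}$ has zero last row. It is nilpotent by Corollary 3.2 and cyclic by (7). Choose $x$ such that $(E_*,x)$ is admissible.

Now add a bump function that makes $N$ equal to $\eta\in\mathbb R^{d+1}$ near $u^{2d}$ and vanishes near the other iterates and near $0$. Let $\Pi$ be the projection onto the first $d$ coordinates. Then $f^{2d}$ changes by $\eta$, and $B_{2d}$ changes by $\Pi\eta\,v_{2d-1}$. The derivative of $\eta\mapsto u^{2d+1}$ at $0$ is
$$-B_{2d}^{-1}\big(I+(v_{2d-1}s^{2d})\Pi\big).$$
It is invertible because $1+v_{2d-1}s^{2d}=-v_{2d-1}u^{2d-1}$, and $u^{2d-1}$ is a nonzero multiple of $s^{2d-1}$.

For small $\tau>0$ we can thus achieve $u^{2d+1}=\tau x$, with $\eta\to0$ and $E_{2d+1}\to E_*$ as $\tau\to0$. The new pair is admissible, and its first $2d+1$ iterates have norms between fixed positive multiples of $\tau$.

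This replaces the extension step in the proof of Theorem 4.8, with blocks of $2d+1$ points. The conclusion of that proof carries over, with Theorem 3.3 providing the monotonicity of the errors. ∎

## 5 Summary

For mixed linear–nonlinear systems with a regular root and a Lipschitz Jacobian, the worst-case number of steps that a convergent run of Broyden's method needs for q-quadratic convergence is exactly $2\kappa^*$. The number $\kappa^*$ is determined by the affine equations and the corresponding rows of $B_0$, and it equals $d$ precisely when these rows are exact. If the affine equations are replaced by nonlinear ones whose gradients are evaluated exactly, the sharp local count is $2d+1$. Both lower bounds are attained by $C^\infty$ mappings. We have not determined whether analytic mappings allow smaller counts.
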